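# A SHORT PROOF OF VANISHING RELATIVE ERROR FOR TAIL PROBABILITIES OF GAUSSIAN MAXIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adler, Blanchet, and Liu showed that a mixture importance sampler for the tail of the maximum of a fixed, centered, nondegenerate Gaussian vector has relative error tending to zero as the level grows. We prove this by exhibiting disjoint events, one for each coordinate, whose probabilities factor exactly. The only Gaussian fact needed for the limit is that a coordinate is independent of the regression residuals on it. The proof uses no inclusion-exclusion, no estimate of a univariate or bivariate tail, and no separation of the coordinates by variance. We also shorten the proof of their second result, the weak efficiency of variance inflation for nonzero fields with a fixed finite Karhunen-Loève expansion.

## 1 INTRODUCTION

Let $X=(X_1,\dots,X_d)$ be a centered Gaussian vector with a fixed positive definite covariance matrix $\Sigma$. One may regard it as a random field on $d$ points. The quantity to be estimated, and its union bound, are

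$$w(b)=P\Big(\max_i X_i>b\Big),\qquad \mu(b)=\sum_{i=1}^d P(X_i>b).$$

Such probabilities arise in the thresholding of noisy images and in the reliability of power networks. See (Adler, Blanchet, and Liu 2008) and (Owen, Maximov, and Chertkov 2019), respectively.

The main result of (Adler, Blanchet, and Liu 2008), their Theorem 4, concerns a sampler which selects an index $i$ with probability proportional to $P(X_i>b)$ and then draws $X$ given $X_i>b$. It says that the resulting estimator of $w(b)$ has relative variance tending to zero as $b\to\infty$. The work lies in showing that $w(b)/\mu(b)\to1$.

Our contribution is a simpler proof of this theorem, under the same hypotheses. The earlier proofs estimate the overlaps of the events $\{X_i>b\}$. We instead shrink these events until they are disjoint, by intersecting each with an independent event whose probability tends to one. The random variables used for this come from the study of constant variance fields in (Taylor, Takemura, and Adler 2005). Applied to the standardized coordinates, they handle arbitrary variances with no further argument.

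Section 2 fixes the efficiency criteria, and Section 3 compares the earlier arguments with ours. Section 4 contains the whole proof. Section 5 treats the other efficiency result of (Adler, Blanchet, and Liu 2008), their Theorem 5, and Section 6 works through an example.

## 2 IMPORTANCE SAMPLING AND EFFICIENCY CRITERIA

Let $L_b$ be an unbiased estimator of a tail probability $p(b)>0$.

**Definition 1** *The estimator has asymptotically zero relative error if $\mathrm{Var}(L_b)/p(b)^2\to0$ as $b\to\infty$. It is strongly efficient if this ratio is bounded in $b$.*

**Definition 2** *The estimator is weakly efficient, or asymptotically optimal, if $\log EL_b^2/(2\log p(b))\to1$ as $b\to\infty$.*

Both estimators below are of the usual importance sampling form. Suppose that $f$ and $g$ are densities with $g>0$ on a set $A$, and write $E^g$ for expectation under $g$. Then $L=I_Af/g$ satisfies $E^gL=\int_A f$, and so is unbiased for the probability of $A$ under $f$.

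## 3 EXCURSION PROBABILITIES OF FINITE GAUSSIAN FIELDS

We review the known routes to $w(b)/\mu(b)\to1$. No result quoted here is assumed later.

The proof in (Adler, Blanchet, and Liu 2008) first discards the coordinates whose variance is not maximal, by comparing normal tails. It applies inclusion-exclusion to the others, and then invokes, without proof, the limit $P(X_j>b\mid X_i>b)\to0$. This is the asymptotic independence of the bivariate normal law (Sibuya 1960). The limit can fail for unequal variances, as in Section 6, so that argument needs its first step. Proposition 5.1 of (Adler, Blanchet, and Liu 2012) also uses inclusion-exclusion, and refers to the literature for a bivariate estimate. A sharper result, with a chi-square remainder, is obtained by the tube method in (Kuriki, Takemura, and Taylor 2021, Theorem 2.11 and Proposition 2.12).

The shortest complete version of the overlap argument that we know uses a standard averaging device, and has four steps:

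- Bound $\mu(b)-w(b)$ by $\sum_{i<j}P(X_i>b,X_j>b)$, using Bonferroni's inequality.
- Bound each term by $P((X_i+X_j)/2>b)$.
- Check that each of these averages has variance strictly below the largest coordinate variance.
- Use a normal tail estimate to show that their tails are negligible against that of a coordinate of largest variance.

Our proof replaces all four by one sum over disjoint events. It never compares the decay rates of two small probabilities. Its only limit is that a distribution function tends to one at infinity.

The closest source for the method is (Taylor, Takemura, and Adler 2005). Their Lemma 2.2 characterizes the maximizer of a field through rescaled regression residuals, and they use the independence of these residuals from the field value to study the Euler characteristic approximation. The variables in (3) below are the finite version of their construction, and for equal variances (4) is essentially their idea on a finite set. Standardization and regression residuals are also used in (Chernozhukov, Chetverikov, and Kato 2015) to bound the density of a Gaussian maximum. For related inequalities, see (Willink 2004) on bivariate tails and (Swaszek 1995) on lower bounds for decoding error probabilities.

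What we add is the observation that the efficiency theorem requires only disjointness, and not the location of the maximum of $X$. We are therefore free to rank the *standardized* coordinates, even though the largest of these need not correspond to the largest $X_i$.

## 4 THE MAXIMUM OF A GAUSSIAN VECTOR

Let $f$ be the density of $X$, and let $N(x)$ count the indices $i$ with $x_i>b$. The sampler has density

$$g(x)=\sum_{i=1}^d\frac{P(X_i>b)}{\mu(b)}\cdot\frac{f(x)I(x_i>b)}{P(X_i>b)}=\frac{f(x)N(x)}{\mu(b)}.\tag{1}$$

This is positive exactly where $N\ge1$. Under $g$, the estimator $L=f(X)/g(X)=\mu(b)/N(X)$ therefore has mean $w(b)$ and lies in $(0,\mu(b)]$. Hence $E^gL^2\le\mu(b)w(b)$, or

$$\frac{\mathrm{Var}^g(L)}{w(b)^2}\le\frac{\mu(b)}{w(b)}-1.\tag{2}$$

This reduction is known (Owen, Maximov, and Chertkov 2019, Theorem 1). The right side vanishes if $d=1$, so let $d\ge2$.

Put $\sigma_i=\sqrt{\Sigma_{ii}}$, $Y_i=X_i/\sigma_i$ and $\rho_{ij}=E(Y_iY_j)$. Positive definiteness gives $\rho_{ij}<1$ for $i\ne j$, so we may define

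$$W_i=\max_{j\ne i}\frac{Y_j-\rho_{ij}Y_i}{1-\rho_{ij}}.\tag{3}$$

Under the original law $P$, these variables have two properties.

- *$W_i$ is independent of $Y_i$.* The numerators in (3) are jointly Gaussian with $Y_i$ and uncorrelated with it.
- *$W_i<Y_i$ holds for at most one $i$.* On clearing the positive denominators, it says that $Y_j<Y_i$ for every $j\ne i$.

The events $\{W_i\le b/\sigma_i<Y_i\}$ are thus disjoint, and each implies $\max_jX_j>b$. Adding their probabilities gives

$$w(b)\ \ge\ \sum_{i=1}^dP(X_i>b)\,P(W_i\le b/\sigma_i)\ \ge\ \mu(b)\,\min_iP(W_i\le b/\sigma_i).\tag{4}$$

Each $W_i$ is finite and does not depend on $b$, so the minimum tends to one. By (2), the relative variance tends to zero. Also, $\mu(b)\le d\,w(b)$ because $P(X_i>b)\le w(b)$ for each $i$, so the relative variance never exceeds $d-1$. This completes the proof of the main theorem.

**Theorem 3** (Adler, Blanchet, and Liu 2008, Theorem 4) *Fix $d$ and a positive definite $d\times d$ matrix $\Sigma$, and let $X\sim N(0,\Sigma)$. Under the density (1), the estimator $L=\mu(b)/N(X)$ is unbiased for $P(\max_iX_i>b)$ and strongly efficient, and*

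$$\frac{\mathrm{Var}^g(L)}{P(\max_iX_i>b)^2}\to0\qquad\text{as }b\to\infty.$$

Their result on exact conditional sampling follows as well. Draw $X$ from $g$ and keep it with probability $1/N(X)$. Since $g/N=f/\mu(b)$ on $\{N\ge1\}$, a retained draw has the law of $X$ given $\max_iX_i>b$. A draw is retained with probability $w(b)/\mu(b)$, which tends to one by (4).

Although the theorem needs no rate, (4) supplies one. Let $d\ge2$, $\sigma_*=\max_i\sigma_i$ and $\rho_*=\max_{i\ne j}\rho_{ij}$. Write $\Phi$ for the standard normal distribution function and $\Psi=1-\Phi$. The $j$th ratio in (3) is centered normal with variance $(1+\rho_{ij})/(1-\rho_{ij})$, which increases with $\rho_{ij}$. For $b>0$, a union bound gives

$$P(W_i>b/\sigma_i)\le\varepsilon(b):=(d-1)\,\Psi\!\left(\frac b{\sigma_*}\sqrt{\frac{1-\rho_*}{1+\rho_*}}\right).\tag{5}$$

Whenever $\varepsilon(b)<1$, the relative variance is therefore at most $\varepsilon(b)/(1-\varepsilon(b))$.

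## 5 FIELDS WITH FINITE KARHUNEN-LOÈVE EXPANSIONS

Now fix continuous functions $h_1,\dots,h_n$ on a compact set $T$, not all identically zero. With $Z\sim N(0,I_n)$, let

$$f_Z(t)=\sum_{i=1}^nZ_ih_i(t),\qquad \sigma^2=\max_{t\in T}\sum_{i=1}^nh_i(t)^2,\qquad p(b)=P\Big(\sup_Tf_Z>b\Big).$$

The second sampler of (Adler, Blanchet, and Liu 2008) draws $Z$ from $N(0,b^2I_n)$. We write $E^b$ for expectation under this law. The corresponding unbiased estimator of $p(b)$ is

$$L_b=I\Big(\sup_Tf_Z>b\Big)\,b^n\exp\Big(-\tfrac12(1-b^{-2})|Z|^2\Big).\tag{6}$$

As those authors note, the Cauchy-Schwarz inequality forces $|Z|>b/\sigma$ on the excursion event. They integrate over this region and apply chi-square asymptotics. Both steps can be omitted by the familiar device of bounding the likelihood ratio pointwise.

**Theorem 4** (Adler, Blanchet, and Liu 2008, Theorem 5) *For a field $f_Z$ as above, the estimator (6) is weakly efficient for $p(b)$.*

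*Proof.* Let $b\ge1$, and let $\varphi$ be the standard normal density. Looking at a point of maximal variance gives $p(b)\ge\int_{b/\sigma}^{b/\sigma+1}\varphi(u)\,du\ge\varphi(b/\sigma+1)$. By Jensen's inequality, and by inserting $|Z|>b/\sigma$ in (6),

$$\varphi(b/\sigma+1)^2\ \le\ p(b)^2\ \le\ E^bL_b^2\ \le\ b^{2n}e^{-(b^2-1)/\sigma^2}.$$

The logarithms of the two outer terms are both asymptotic to $-b^2/\sigma^2$. The same then holds for the two inner terms, so the ratio of their logarithms tends to one. ∎

## 6 AN EXAMPLE

We finish by showing how (4) works when the variances differ.

**Example 5** *Let $X_1=Z_1$ and $X_2=4Z_1+3Z_2$, where $Z_1$ and $Z_2$ are independent standard normal variables.*

Here $P(X_2>b\mid X_1>b)\ge P(Z_2>-b)\to1$, so the first exceedance event lies almost entirely inside the second. Nevertheless, each can be trimmed by a vanishing fraction of its own probability so that the two become disjoint. Indeed, $\sigma_1=1$, $\sigma_2=5$ and $\rho_{12}=4/5$, and so

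$$W_1=3Z_2,\qquad W_2=(9Z_1-12Z_2)/5.$$

Both have variance $9$, and (4) together with the union bound gives

$$\Psi(b)\Phi(b/3)+\Psi(b/5)\Phi(b/15)\ \le\ w(b)\ \le\ \Psi(b)+\Psi(b/5).$$

Thus $w(b)/\mu(b)\to1$, without any comparison of $\Psi(b)$ with $\Psi(b/5)$. Such a comparison would give a faster rate here, since $\mu(b)/w(b)-1\le\Psi(b)/\Psi(b/5)$. The rate in (5) is therefore not sharp in general.
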